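# Exact Rates for Empirical Risk Minimization over Lipschitz Spectral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for reinforcement learning fit a transition kernel by minimizing an empirical loss over a class of encoders. For Lipschitz encoders, Wu and Li (2026) bound the squared error of this estimator by $O(n^{-1/\max(d_s,d_a)})$ when states and actions are encoded separately, and by $O(n^{-1/(d_s+d_a)})$ when they are encoded jointly. Both bounds come from uniform convergence, so one might expect a localized analysis to improve them. We show that no analysis can. Suppose that each encoder coordinate ranges over a Lipschitz ball, that transitions are i.i.d. with uniform state-action pairs, and that $\max(d_s,d_a)\ge3$. Then both bounds are the worst-case rates of empirical risk minimization, up to constants. This holds at every fixed feature dimension $d\ge2$, on realizable MDPs of CP rank two, and for the unperturbed in-batch ranking loss as well as the $L_2$ loss. As a consequence, when $|d_s-d_a|\ge3$, a standard sieve over the joint class needs polynomially fewer samples in the worst case than $L_2$ empirical minimization over the factored class. The proof moves each sample by a small fraction of the typical distance between samples.

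## 1 Introduction

Spectral representation learning estimates a low-rank factorization of the transition kernel and passes one factor to a critic [Zhang et al., 2022; Ren et al., 2023]. FaStR [Wu and Li, 2026] splits the state-action factor into a state encoder and an action encoder, which makes the model a CP tensor decomposition. Its theoretical case rests on two error bounds for empirical risk minimization (ERM), one for the factored class and one for the joint class. Inverting them gives sufficient sample sizes whose ratio has order $\epsilon^{-2\min(d_s,d_a)}$.

A ratio of upper bounds need not describe either estimator. Wu and Li point this out, and they leave open whether an analysis tailored to the algorithm would improve the joint bound. They also leave the contrastive loss used in training unanalyzed. There is good reason to suspect slack. A class with entropy exponent $D$ can be learned at squared error $n^{-2/(2+D)}$, which for large $D$ is nearly the square of their $n^{-1/D}$. In addition, the true kernel is factored, and the joint minimizer might adapt to that. Information-theoretic lower bounds cannot decide the matter, since they also apply to the faster estimators.

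We give a lower-bound argument specific to empirical minimization. It shows that ERM fails to recover typical fluctuations of the kernel at wavelength a small multiple of $n^{-1/(2D)}$, although each wavelength-sized cell contains about $\sqrt n$ samples or more. Our contributions, for coordinatewise Lipschitz classes, uniform design and $\max(d_s,d_a)\ge3$, are the following.

1. **Matching lower bounds.** Both rates in Proposition 3.3 of Wu and Li are exact in the worst case, with no logarithmic gap, for every fixed $d\ge2$. The same rates hold for ranking noise contrastive estimation (NCE) with a fixed batch size and unperturbed next states.
2. **Hard instances near every positive Lipschitz kernel.** For the $L_2$ loss, a rank-one perturbation with arbitrarily small Lipschitz constant suffices. The failure therefore does not depend on the truth exhausting the rank or the smoothness that the class allows.
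3. **A separation and a reversal.** The ratio $\epsilon^{-2\min(d_s,d_a)}$ holds for the actual worst-case sample complexities of the two minimizers. For the $L_2$ loss and $|d_s-d_a|\ge3$, replacing ERM by a sieve saves more samples than factorizing does.

## 2 Preliminaries

Let $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$ with $d_s,d_a\ge1$. We write $x=(s,a)$, and $y$ for the next state. The data are $n$ independent transitions $z_i=(x_i,y_i)$, with $x_i$ uniform and $y_i$ drawn from the density $P(\cdot\mid x_i)$. Integrals and $\|\cdot\|_2$ refer to Lebesgue measure. Rewards play no role. Put $D_{\max}=\max(d_s,d_a)$ and $D_{\rm sum}=d_s+d_a$. We assume $D_{\max}\ge3$ throughout, as in Proposition 3.3 of Wu and Li.

**Encoder classes.** The ball $\mathrm{Lip}(B,L)$ on a cube consists of all real $L$-Lipschitz functions bounded in absolute value by $B$. Each of the $d$ coordinates of each encoder ranges over such a ball. The constants $B\ge1$ and $L>0$ may differ between encoders. The score classes are

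$$
\mathcal G_{\rm fac}=\Big\{\sum_{k=1}^d\phi_{s,k}(s)\,\phi_{a,k}(a)\,m_k(y)\Big\},\qquad
\mathcal G_{\rm joint}=\Big\{\sum_{k=1}^d\varphi_k(s,a)\,m_k(y)\Big\}.
$$

The ball for $\varphi_k$ may be any ball that contains all products $\phi_{s,k}\phi_{a,k}$. These classes meet the norm, Lipschitz and inclusion hypotheses of Wu and Li. From now on, $(\mathcal G,D)$ stands for either $(\mathcal G_{\rm fac},D_{\max})$ or $(\mathcal G_{\rm joint},D_{\rm sum})$.

**Two objectives.** The $L_2$ loss [Ren et al., 2023] uses $K=1$ transition. The ranking loss [Ma and Collins, 2018] uses a batch of fixed size $K\ge2$. They are, respectively,

$$
\ell(g;z)=-2g(x,y)+\int g(x,u)^2\,du,\qquad
\ell(g;z_1,\dots,z_K)=-g(x_1,y_1)+\log\sum_{j=1}^Ke^{g(x_1,y_j)}.
$$

The empirical loss $\hat\ell(g)$ is the average over all ordered $K$-tuples of distinct samples, which is the expected loss of a random mini-batch. We write $\hat g_n$ for any measurable choice of minimizer over $\mathcal G$.

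**Representation error.** Let $\ell_P(g)=\mathbb E\,\hat\ell(g)$. Define $\mathcal E_P(g)=\ell_P(g)-\inf\ell_P$, where the infimum runs over all bounded measurable scores. For the $L_2$ loss, $\mathcal E_P(g)=\|g-P\|_2^2$, the error that Wu and Li bound. We call $P$ *realizable* if $\mathcal E_P(g)=0$ for some $g\in\mathcal G_{\rm fac}$. This definition uses the factored class even when the estimator uses the joint class.

## 3 Method

### 3.1 The Displacement Construction

**Rank-one ripples.** Let $\xi$ be whichever of $s$ and $a$ has larger dimension, with ties resolved in favor of $s$. Let $q(y)$ equal $4y^{(1)}-2$ clipped to $[-1,1]$, where $y^{(1)}$ is the first coordinate of $y$. Our kernels have the form

$$
P_f(y\mid x)=p(y)\big(R(x,y)+f(\xi)\,q(y)\big).\tag{1}
$$

The base depends on the loss.

- For the $L_2$ loss, $p=1$ and $R$ is any transition density that is Lipschitz in $(x,y)$ and bounded away from zero.
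- For the ranking loss, $R=1$ and $p$ is a fixed smooth density that is symmetric under $y^{(1)}\mapsto1-y^{(1)}$ and vanishes when $|y^{(1)}-\frac12|<\frac14$. Thus $q=\pm1$ on its support.

In both cases $\int pq=0$, so $P_f$ is a transition density when $f$ is small.

**The idea of the proof.** A ripple $f$ of height and wavelength about $h$ can be produced by moving samples a distance of about $h^2$. The opposite moves produce $-f$. The encoder that reads $\xi$ has a $D$-dimensional input, in which samples are about $n^{-1/D}$ apart. We take $h^2$ to be a small fraction of this spacing.

Suppose ERM recovered both ripples. Evaluate each fitted encoder on its own displaced samples, and average the two values obtained for each sample. Opposite moves change distances by opposite amounts to first order, so a Lipschitz function nearly interpolates these averages at the original positions. The curvature of the loss then gives this function a training loss that is lower, by order $h^2$, than the average of the two optima. But the optimal training loss is almost concave in the kernel, which is a contradiction.

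The score classes are not convex, so this averaging requires two fits whose encoders are close. We find such a pair by applying the pigeonhole principle to exponentially many ripples.

### 3.2 Provable Limits of Empirical Minimization

We first prove a local lower bound, then derive exact rates, and finally compare sample sizes. Constants may depend on the dimensions, $d$, $K$ and the balls.

**Step 1: a lower bound near a given kernel.**

**Theorem 3.1 (Local lower bound).** *Fix either class, either loss, a base as in (1), and $\lambda\in(0,1]$. There is $c>0$ such that, for all large $n$, some smooth $\lambda$-Lipschitz function $f$ with $\|f\|_\infty\le n^{-1/(2D)}$ has the following property. With probability at least $1-1/n$ under $P_f$, every $g\in\mathcal G$ satisfies*

$$
\hat\ell(g)\le\min_{\mathcal G}\hat\ell+c\,n^{-1/D}
\quad\Longrightarrow\quad
\mathcal E_{P_f}(g)\ge c\,n^{-1/D}.
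$$

*Proof.* See Appendices B.1–B.5. ∎

The conclusion covers near-minimizers, so no tie-breaking rule avoids it.

**Step 2: from the local bound to exact rates.** For $R=1$ and small $\lambda$, the kernels (1) are realizable and have CP rank at most two.

**Theorem 3.2 (Exact rates).** *For every fixed $d\ge2$ and either loss,*

$$
\sup_{P\ \rm realizable}\mathbb E\,\mathcal E_P(\hat g_n^{\rm fac})=\Theta(n^{-1/D_{\max}}),\qquad
\sup_{P\ \rm realizable}\mathbb E\,\mathcal E_P(\hat g_n^{\rm joint})=\Theta(n^{-1/D_{\rm sum}}).
$$

*The lower bounds are attained on kernels of CP rank at most two.*

*Proof.* See Appendix B.6. ∎

These kernels depend on only one of $s$ and $a$, yet the joint minimizer pays for both dimensions. They change with $n$, as is usual for worst-case rates. The next result shows that a single MDP can be almost as hard.

**Proposition 3.3 (A single hard MDP).** *Take the $L_2$ loss, either class, $d\ge2$, and any positive sequence $b_n\to0$. There is a realizable $P$ of CP rank at most two such that, for infinitely many $n$, we have $\mathcal E_P(\hat g_n)\ge b_nn^{-1/D}$ with probability at least $1-2/n$.*

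*Proof.* See Appendix B.6. ∎

**Step 3: from rates to sample size.** Fix $\delta\in(0,1)$. The sample complexity of an estimator is the least $n_0$ such that, for every $n\ge n_0$ and every realizable $P$, its error is at most $\epsilon^2$ with probability at least $1-\delta$.

**Corollary 3.4 (Separation and reversal).** *For fixed $d\ge2$ and either loss, the sample complexities of the two empirical minimizers satisfy, as $\epsilon\to0$,*

$$
n_{\rm fac}=\Theta(\epsilon^{-2D_{\max}}),\qquad
n_{\rm joint}=\Theta(\epsilon^{-2D_{\rm sum}}),\qquad
\frac{n_{\rm joint}}{n_{\rm fac}}=\Theta(\epsilon^{-2\min(d_s,d_a)}).
$$

*For the $L_2$ loss, minimization over a suitable finite subset of $\mathcal G_{\rm joint}$ has sample complexity $O(\epsilon^{-2-D_{\rm sum}})$. This is polynomially smaller than $n_{\rm fac}$ when $|d_s-d_a|\ge3$.*

*Proof.* See Appendix B.6. ∎

At the Humanoid dimensions used by Wu and Li, $d_s=67$ and $d_a=21$, the exponent of $1/\epsilon$ is $176$ for joint ERM, $134$ for factored ERM, and at most $90$ for the joint sieve. The sieve bound is classical and can be applied to the factored class too. What makes the reversal provable is the lower bound on factored ERM.

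The argument also applies to a single scalar encoder.

**Corollary 3.5 (Lipschitz regression).** *Let $D\ge3$, let the design be uniform on $[0,1]^D$, and let the labels take values in $\{\pm1\}$ with regression function in $\mathrm{Lip}(B,L)$. Least squares over $\mathrm{Lip}(B,L)$ has worst-case expected squared $L_2$ error $\Theta(n^{-1/D})$.*

*Proof.* See Appendix B.6. ∎

## 4 Related Work

**Spectral representations.** Zhang et al. [2022] and Ren et al. [2023] learn joint features with contrastive and $L_2$ objectives. The factored class and the $L_2$ upper bounds in Theorem 3.2 are due to Wu and Li [2026]. We supply the lower bounds and extend both directions to the ranking loss.

**Lower bounds for low-rank RL.** Sam et al. [2022] study low-rank state-action structure with a generative model. Cheng et al. [2023] and Huang and Cheng [2026] prove lower bounds for exploration in low-rank MDPs. Those bounds hold for all algorithms, so they cannot detect the inefficiency of a particular estimator.

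**Suboptimality of ERM.** The closest results come from statistics. Birgé and Massart [1993] proved slow upper bounds for classes with a divergent entropy integral, and constructed special models on which those bounds are nearly attained. Kur et al. [2024] showed that convex least squares is suboptimal in dimension five and higher, determining its rate up to logarithms. Large entropy alone does not imply suboptimality, as isotonic regression shows [Han et al., 2019]. Chatterjee [2014] and Kur and Rakhlin [2021] give general tools for lower-bounding the error of least squares over convex classes. Our score classes are nonconvex, and one of our losses is contrastive. We also know of no earlier proof of the exact rate in Corollary 3.5.

**Techniques.** Pairing opposite deformations so that their first-order costs cancel is familiar from proofs of the Mermin–Wagner theorem [Pfister, 1981]. We apply this idea to sample locations and combine it with the extension formula of McShane [1934]. Hypercubes of bumps and sieve estimators [Birgé and Massart, 1998] are standard.

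## 5 Discussion and Conclusion

Under the hypotheses of Wu and Li, neither of their rates can be improved for the estimator that they analyze. Their sample-size ratio is therefore a real worst-case separation between two empirical minimizers. It also includes a cost that comes from empirical minimization itself, and for dimensions such as those of Humanoid this cost exceeds the gain from factorization. A faster guarantee requires a different estimator or further assumptions.

## References

- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 1993.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.
- Y. Cheng, R. Huang, J. Yang, and Y. Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859, 2023.
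- Q. Han, T. Wang, S. Chatterjee, and R. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*, 2024.
- G. Kur and A. Rakhlin. On the minimal error of empirical risk minimization. *COLT*, 2021.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. arXiv:1809.01812, 2018.
- E. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
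- C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 1981.
- T. Ren, T. Zhang, L. Lee, J. Gonzalez, D. Schuurmans, and B. Dai. Spectral decomposition representation for reinforcement learning. *ICLR*, 2023.
- T. Sam, Y. Chen, and C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569, 2022.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- J. Wu and D. Li. Factorized spectral representations for reinforcement learning. arXiv:2607.13498, 2026.
- T. Zhang, T. Ren, M. Yang, J. Gonzalez, D. Schuurmans, and B. Dai. Making linear MDPs practical via contrastive representation learning. *ICML*, 2022.

## A Limitations

The results concern near-global minimizers over full coordinatewise Lipschitz balls, with dimensions fixed as $n$ grows. They do not cover networks of fixed size, early stopping, or balls defined by the Euclidean norm of the whole feature vector. The ranking loss omits the multi-level noise perturbation used in FaStR. We bound representation error and make no claim about the return of a policy trained on the learned features.

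## B Proof Details

### B.1 Notation and Standard Estimates

Fix a class and a loss, and put $r=n^{-1/D}$. A small constant $\kappa\in(0,1)$ is chosen in Appendix B.5. The constants $c,C>0$ may depend on everything fixed in Theorem 3.1, but not on $n$ or $\kappa$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\kappa$ fixed, and is uniform in the sign vectors and cells defined below.

Let $\theta$ be the list of all encoder coordinates, $g_\theta$ its score, and $\Theta$ the product of balls in which it ranges. The set $\Theta$ is convex, and compact in the supremum norm. We abbreviate $\hat\ell(g_\theta)$ to $\hat\ell(\theta)$. A Lipschitz ball on $[0,1]^k$ has log covering number at most $C\zeta^{-k}$ at radius $\zeta\le1$ [Kolmogorov and Tikhomirov, 1959]. Hence subsets of $\Theta$ and of $\Theta^2$ have log covering number at most $C\zeta^{-D}$.

For a tuple $\mathbf z=(z_1,\dots,z_K)$, let $\theta[\mathbf z,u]$ be the vector of encoder outputs at $x_1$, at $y_1,\dots,y_K$, and at $u\in\mathcal S$. Both losses can be written as

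$$
\ell(g_\theta;\mathbf z)=\int\Phi(\theta[\mathbf z,u])\,du\tag{2}
$$

for a fixed smooth function $\Phi$, whose argument stays in a fixed box. In particular, the loss is bounded and Lipschitz in $\theta$.

Changing one sample changes $\hat\ell$ by at most $C/n$. McDiarmid's inequality gives, for every nonempty $\Theta'\subseteq\Theta$,

$$
\Pr\Big(\big|\inf_{\Theta'}\hat\ell-\mathbb E\inf_{\Theta'}\hat\ell\big|>t\Big)\le2e^{-cnt^2}.\tag{3}
$$

**Lemma B.1 (Uniform deviation).** *Let $k_\eta$ be functions of $K$ i.i.d. variables, indexed by a subset of $\Theta$ or $\Theta^2$. Suppose that $|k_\eta|\le\Lambda$, that $|k_\eta-k_{\eta'}|\le\Lambda\|\eta-\eta'\|_\infty$, and that all $k_\eta$ vanish outside a common event of probability at most $\pi$. Let $U_n$ denote the average over ordered tuples of distinct samples. Then*

$$
\mathbb E\sup_\eta|U_nk_\eta-\mathbb Ek_\eta|\le C\Lambda\,\pi^{1-1/D}\,r.
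$$

*Proof.* The average $U_n$ is the mean, over permutations of the sample, of averages over $n'=\lfloor n/K\rfloor$ disjoint blocks [Hoeffding, 1963]. By Jensen's inequality, it suffices to treat one such average. Symmetrize and condition on the blocks. If $J$ blocks lie in the common event, only these contribute to the Rademacher sum. Since $D>2$, Dudley's entropy integral [Wainwright, 2019, Chapter 5], truncated at $\Lambda J^{-1/D}$, bounds the expected supremum of this sum by $C\Lambda J^{1-1/D}$. Finally, $\mathbb EJ^{1-1/D}\le(n'\pi)^{1-1/D}$. Divide by $n'$. ∎

**Proof architecture.** Appendix B.2 defines the hard family. Appendix B.3 shows that the expected optimal training loss is almost concave on this family. Appendix B.4 shows that two accurate fits with nearby encoders would violate that concavity. Appendix B.5 concludes by counting.

### B.2 The Hard Family

Let $h=1/\lceil(\kappa r)^{-1/2}\rceil$, so that

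$$
\kappa r/4\le h^2\le\kappa r.\tag{4}
$$

Divide the domain of $\xi$ into $M=h^{-D_{\max}}$ cubes of side $h$, with lower corners $o_1,\dots,o_M$. Fix a nonzero $\chi\in C_c^\infty((0,1)^{D_{\max}})$ with $|\chi|,|\partial_1\chi|,|\nabla\partial_1\chi|\le1$. For $\sigma\in\{-1,0,1\}^M$, put

$$
F_\sigma(\xi)=\lambda h^2\sum_{j=1}^M\sigma_j\,\chi\Big(\frac{\xi-o_j}{h}\Big),\qquad f_\sigma=\partial_1F_\sigma.
$$

Then $|F_\sigma|\le h^2$ and $|f_\sigma|\le h$. The function $f_\sigma$ is $\lambda$-Lipschitz and integrates to zero along every line in the first coordinate direction.

Write $P_\sigma$ for the kernel (1) with $f=f_\sigma$, and $\ell_\sigma,\mathcal E_\sigma$ for its population loss and error. We take $n$ large enough that $h\le\frac12\inf R$. Define a target score and a seminorm as follows.

- For the $L_2$ loss, $g^*_\sigma=R+f_\sigma q$ and $\|g\|_*=\|g\|_2$.
- For the ranking loss, $g^*_\sigma=\operatorname{artanh}(f_\sigma)\,q$ and $\|g\|_*^2=\int\operatorname{Var}_{y\sim p}g(x,y)\,dx$.

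In both cases $\|g\|_*\le\|g\|_\infty$. Call $\sigma,\sigma'\in\{\pm1\}^M$ *far* if they differ in at least $M/4$ places, and write $\bar\sigma=(\sigma+\sigma')/2$.

**Lemma B.2 (Population geometry).** *For every $\sigma\in\{-1,0,1\}^M$ and every $g\in\mathcal G$,*

$$
c\|g-g^*_\sigma\|_*^2\le\mathcal E_\sigma(g)\le C\|g-g^*_\sigma\|_*^2.\tag{5}
$$

*There is $c_0>0$, independent of $n$ and $\kappa$, such that far $\sigma,\sigma'$ satisfy*

$$
\ell_{\bar\sigma}=\tfrac12(\ell_\sigma+\ell_{\sigma'}),\qquad
g^*_{\bar\sigma}=\tfrac12(g^*_\sigma+g^*_{\sigma'}),\qquad
\|g^*_\sigma-g^*_{\bar\sigma}\|_*\ge c_0h.\tag{6}
$$

*Proof.* For the $L_2$ loss, (5) holds with both constants equal to one.

For the ranking loss, the marginal law of $y$ is $p$. Place the true next state at a uniformly random position among the $K$ candidates. Given $x$ and the candidates, the posterior probability of position $j$ is proportional to $1+f_\sigma q(y_j)$. For $q=\pm1$,

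$$
\log(1+fq)=\operatorname{artanh}(f)\,q+\tfrac12\log(1-f^2).
$$

The posterior is therefore the softmax of $(g^*_\sigma(x,y_j))_j$. The loss is a cross-entropy, so $\mathcal E_\sigma(g)$ is the expected KL divergence between this softmax and that of $(g(x,y_j))_j$.

The Hessian of log-sum-exp is the covariance form of the softmax weights, and these weights are bounded below for bounded logits. The divergence is thus within constant factors of $\sum_{j,l}(e_j-e_l)^2$, where $e_j=(g-g^*_\sigma)(x,y_j)$. Given $x$, the candidates have density between $\frac12$ and $\frac32$ relative to $p^{\otimes K}$. This proves (5).

The marginal law of $y$ does not depend on $\sigma$, and the law of $(x_1,y_1)$ is affine in $\sigma$. This gives the first identity in (6). The second holds on each cube, because the two signs either agree or are opposite, and $\operatorname{artanh}$ is odd. Finally, $|\operatorname{artanh}f|\ge|f|$ and $\int pq=0$ give

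$$
\|g^*_\sigma-g^*_{\bar\sigma}\|_*^2\ge\tfrac14\lambda^2h^2\,\|\partial_1\chi\|_2^2\int q^2p.\qquad∎
$$

### B.3 Near-Concavity of the Optimal Training Loss

Define $V(\sigma,\Theta')=\mathbb E_{P_\sigma}\inf_{\Theta'}\hat\ell$ and $V(\sigma)=V(\sigma,\Theta)$. In the couplings below, the superscripts $+$, $0$ and $-$ mark samples from $P_\sigma$, $P_{\bar\sigma}$ and $P_{\sigma'}$, and the corresponding empirical losses.

**Lemma B.3.** *For far $\sigma,\sigma'$,*

$$
\tfrac12\big(V(\sigma)+V(\sigma')\big)\le V(\bar\sigma)+o(r).
$$

*Proof.* The three laws of a transition are within $Ch$ in total variation. Draw i.i.d. triples $(z_i^+,z_i^0,z_i^-)$ with these marginals, coupled so that all three entries agree with probability at least $1-Ch$.

The process $\frac12\hat\ell^++\frac12\hat\ell^--\hat\ell^0$ is an average over $K$-tuples of triples. Its summand has mean zero by (6), and it vanishes unless one of the $K$ triples contains a disagreement. By Lemma B.1, the expected supremum of its absolute value is at most $Ch^{1-1/D}r=o(r)$. Evaluate the process at a minimizer of $\hat\ell^0$ and take expectations. ∎

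### B.4 Averaging Displaced Fits

The second coupling allows every sample to move, but only slightly.

**Lemma B.4 (Displacement coupling).** *There is a coupling $(z^+,z^0,z^-)$ in which the three transitions differ only in the first coordinate of $\xi$, and*

$$
|z^\pm-z^0|\le Ch^2,\qquad|z^++z^--2z^0|\le Ch^3.
$$

*Proof.* Integrating out the first coordinate of $\xi$ removes $f_\sigma$. The remaining coordinates of $(x,y)$ therefore have the same law for every $\sigma$. Draw them once and suppress them from the notation.

Let $\Gamma(t)=\int_0^tR$, where the integral is in the first coordinate of $\xi$. Under $P_\sigma$, this coordinate has conditional distribution function $(\Gamma(t)+qF_\sigma(t))/\Gamma(1)$, which is strictly increasing. Draw $T$ with distribution function $\Gamma/\Gamma(1)$, and define $t_\sigma$ by

$$
\Gamma(t_\sigma)+qF_\sigma(t_\sigma)=\Gamma(T).
$$

Then $t_\sigma$ has the required law. Since $R$ is bounded below, $|t_\sigma-T|\le Ch^2$. Since $R$ is Lipschitz and $|\partial_1F_\sigma|\le h$,

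$$
t_\sigma=T-\frac{qF_\sigma(T)}{R(T)}+O(h^3).
$$

The main term is affine in $\sigma$. Use the same $T$ for $\sigma$, $\bar\sigma$ and $\sigma'$. ∎

**Lemma B.5 (Midpoint interpolation).** *Let $w_i,w_i^\pm\in[0,1]^D$, for $i\le n$, satisfy $|w_i^\pm-w_i|\le\tau$ and $|w_i^++w_i^--2w_i|\le\tau'$. For $b>0$, let $I$ be the set of indices $i$ with $|w_i-w_j|\ge b$ for all $j\ne i$. Given $u^\pm\in\mathrm{Lip}(B,L)$, put*

$$
v_i=\tfrac12\big(u^+(w_i^+)+u^-(w_i^-)\big).
$$

*There is $u\in\mathrm{Lip}(B,L)$ such that $|u(w_i)-v_i|\le2L\tau$ for all $i$, and $|u(w_i)-v_i|\le L(\tau'+2\tau^2/b)$ for $i\in I$.*

*Proof.* For distinct $i,j\in I$, let $v=w_i-w_j$. We can write $w_i^\pm-w_j^\pm=v\pm e+e'$ with $|e|\le2\tau$ and $|e'|\le\tau'$. By the parallelogram law,

$$
\tfrac12\big(|v+e|+|v-e|\big)\le\sqrt{|v|^2+|e|^2}\le|v|+2\tau^2/b.
$$

Hence $|v_i-v_j|\le L|w_i-w_j|+\zeta$, where $\zeta=L(\tau'+2\tau^2/b)$. The $L$-Lipschitz function

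$$
u_0(w)=\min_{j\in I}\big(v_j+L|w-w_j|\big)
$$

therefore satisfies $v_i-\zeta\le u_0(w_i)\le v_i$ for $i\in I$. If $I$ is empty, take $u_0=0$.

Let $\bar u=(u^++u^-)/2$. Then $|\bar u(w_i)-v_i|\le L\tau$ for every $i$. Obtain $u$ by clipping $u_0$ pointwise to $[\bar u-L\tau,\bar u+L\tau]$, and then to $[-B,B]$. Clipping uses only maxima and minima of $L$-Lipschitz functions, so $u\in\mathrm{Lip}(B,L)$. At $w_i$, both intervals contain $v_i$, so neither step increases the distance to $v_i$. After the first step, that distance is at most $2L\tau$. ∎

**Cells.** Using the covering bound, partition $\Theta$ into $N$ cells within which the encoders vary, in supremum norm, by at most the following amounts.

| Class | Variation within a cell | Bound on $\log N$ |
|---|---|---|
| factored | $h^{3/5}$ for each of $\phi_s,\phi_a,m$ | $Ch^{-3D_{\max}/5}$ |
| joint | $h^{1/4}$ for $\varphi$ and $h^{4/5}$ for $m$ | $C(h^{-D_{\rm sum}/4}+h^{-4d_s/5})$ |

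In both cases,

$$
\log N=o(M)\qquad\text{and}\qquad\log(nN)=o(nr^2).\tag{7}
$$

The first relation uses $D_{\rm sum}\le2D_{\max}$. For the second, fix $\kappa$ and use (4). In the factored case, $\log N=O(n^{3/10})$ and $nr^2\ge n^{1/3}$. In the joint case, $\log N=O(n^{2/5})$, and $nr^2\ge n^{1/2}$ because $D_{\rm sum}\ge4$.

Let $\theta^+,\theta^-$ lie in one cell, and let $\bar\theta=(\theta^++\theta^-)/2$. Expand $g_{\theta^+}$ and $g_{\theta^-}$ around $\bar\theta$. In their average, the terms of odd order cancel. Each remaining correction contains the differences of two distinct encoders. Thus

$$
\|\theta^+-\theta^-\|_\infty\le h^{1/4},\qquad
\big\|g_{\bar\theta}-\tfrac12(g_{\theta^+}+g_{\theta^-})\big\|_\infty\le Ch^{21/20}.\tag{8}
$$

For a constant $\beta>0$, define the set of accurate parameters

$$
A_\sigma=\{\theta\in\Theta:\|g_\theta-g^*_\sigma\|_*\le\beta h\}.
$$

**Lemma B.6 (Gain from averaging).** *There are $\beta,c_1>0$, independent of $\kappa$, for which the following holds when $n$ is large. If $\sigma,\sigma'$ are far and a cell $Q$ meets both $A_\sigma$ and $A_{\sigma'}$, then*

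$$
V(\bar\sigma)\le\tfrac12\big(V(\sigma,Q\cap A_\sigma)+V(\sigma',Q\cap A_{\sigma'})\big)-c_1h^2+C\kappa^{3/2}r+o(r).
$$

*Proof.* Draw $n$ independent triples from Lemma B.4. Take any $\theta^+\in Q\cap A_\sigma$ and $\theta^-\in Q\cap A_{\sigma'}$. All error bounds below are uniform in this choice.

*The competitor.* Exactly one encoder reads $\xi$, and its input space is $[0,1]^D$. Let $w_i^+,w_i,w_i^-$ be its inputs in the three samples. Apply Lemma B.5 to each of its coordinates, with $\tau=Ch^2$, $\tau'=Ch^3$ and $b=\sqrt\kappa\,r$. For each other encoder, average its versions in $\theta^+$ and $\theta^-$. This defines $\theta\in\Theta$.

The mean interpolation error of each coordinate is at most

$$
W=L(\tau'+2\tau^2/b)+2L\tau\,(1-|I|/n).
$$

The $w_i$ are independent and uniform, so $\Pr(i\notin I)\le n(2b)^D=2^D\kappa^{D/2}$. With (4), this gives

$$
\mathbb EW\le C\kappa^{3/2}r+o(r).\tag{9}
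$$

*Its training loss.* Define

$$
\Delta(v,v')=\tfrac12\Phi(v)+\tfrac12\Phi(v')-\Phi\big(\tfrac12(v+v')\big).
$$

The vector $\theta[\mathbf z^0,u]$ differs from $\frac12(\theta^+[\mathbf z^+,u]+\theta^-[\mathbf z^-,u])$ only through the interpolation error at the first sample of the tuple. Every sample comes first equally often. By (2),

$$
\hat\ell^0(\theta)\le\tfrac12\hat\ell^+(\theta^+)+\tfrac12\hat\ell^-(\theta^-)
-U_n\!\int\Delta\big(\theta^+[\mathbf z^+,u],\theta^-[\mathbf z^-,u]\big)\,du+CW.\tag{10}
$$

*Passing to the population.* Since $\Phi$ is smooth,

$$
|\Delta(v,v')|\le C|v-v'|^2,\qquad|\nabla\Delta(v,v')|\le C|v-v'|.
$$

By (8), replacing $\mathbf z^\pm$ with $\mathbf z^0$ inside $\Delta$ changes (10) by at most $Ch^{1/4}h^2=o(r)$. The resulting function

$$
k_{\theta^+,\theta^-}(\mathbf z^0)=\int\Delta\big(\theta^+[\mathbf z^0,u],\theta^-[\mathbf z^0,u]\big)\,du
$$

satisfies the hypotheses of Lemma B.1 with $\Lambda=Ch^{1/4}$ and $\pi=1$, on the convex set of pairs with $\|\theta^+-\theta^-\|_\infty\le h^{1/4}$. Hence $\mathbb E\sup|U_nk-\mathbb Ek|=o(r)$. By the definition of $\Delta$,

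$$
\mathbb Ek_{\theta^+,\theta^-}
=\tfrac12\mathcal E_{\bar\sigma}(g_{\theta^+})+\tfrac12\mathcal E_{\bar\sigma}(g_{\theta^-})-\mathcal E_{\bar\sigma}(g_{\bar\theta}).
$$

*The gain.* By (6), $\|g_{\theta^\pm}-g^*_{\bar\sigma}\|_*\ge(c_0-\beta)h$. By (6) and (8), $\|g_{\bar\theta}-g^*_{\bar\sigma}\|_*\le2\beta h$ for large $n$. Hence (5) gives

$$
\mathbb Ek_{\theta^+,\theta^-}\ge c(c_0-\beta)^2h^2-4C\beta^2h^2\ge c_1h^2
$$

once $\beta$ is a small enough constant.

Substitute these bounds in (10), and bound its left side below by $\inf_\Theta\hat\ell^0$. Take infima over $\theta^+$ and $\theta^-$, then take expectations and use (9). ∎

### B.5 Proof of Theorem 3.1

Call $\sigma\in\{\pm1\}^M$ *learned* if, with probability at least $1/n$ under $P_\sigma$,

$$
\inf_{A_\sigma}\hat\ell\le\inf_\Theta\hat\ell+c_1h^2/4.\tag{11}
$$

An infimum over the empty set is $+\infty$.

If $\sigma$ is learned, some cell $Q_\sigma$ has the property that (11), with $Q_\sigma\cap A_\sigma$ in place of $A_\sigma$, holds with probability at least $1/(nN)$. Let $t=C\sqrt{\log(nN)/n}$ with $C$ large. By (3), both infima are within $t$ of their means, except on an event of probability less than $1/(nN)$. Some sample therefore satisfies both conditions. Since $t=o(r)$ by (7),

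$$
V(\sigma,Q_\sigma\cap A_\sigma)\le V(\sigma)+c_1h^2/4+o(r).\tag{12}
$$

Suppose that two learned vectors $\sigma,\sigma'$ are far and have $Q_\sigma=Q_{\sigma'}$. Applying Lemma B.6, then (12), then Lemma B.3 gives

$$
V(\bar\sigma)\le V(\bar\sigma)-\tfrac34c_1h^2+C\kappa^{3/2}r+o(r).
$$

By (4), this implies $\frac3{16}c_1\kappa\le C\kappa^{3/2}+o(1)$. Neither $c_1$ nor $C$ depends on $\kappa$. Fix $\kappa$ so small that the inequality fails for all large $n$.

The learned vectors assigned to any one cell then lie in a Hamming ball of radius $M/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. The learned fraction is thus at most $Ne^{-M/8}$, which tends to zero by (7).

Choose $\sigma$ that is not learned, and put $f=f_\sigma$. With probability at least $1-1/n$, every $\theta$ whose empirical loss is within $c_1h^2/4$ of the minimum lies outside $A_\sigma$. By (5), its error is at least $c\beta^2h^2$. The theorem follows from (4). ∎

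### B.6 Proofs of the Consequences

**Proof of Theorem 3.2.** For realizable $P$, we have $\mathcal E_P(\hat g_n)\le2\sup_{\mathcal G}|\hat\ell-\ell_P|$. Lemma B.1 bounds the expectation by $Cr$.

For the lower bound, choose $\alpha>0$ such that $\alpha q$ lies in the next-state ball. There is $\lambda_0\in(0,\frac12]$ such that $f/\alpha$ and $\operatorname{artanh}(f)/\alpha$ lie in the ball for $\xi$ whenever $f$ is $\lambda_0$-Lipschitz and $|f|\le\lambda_0$. Every ball contains the constants $0$ and $1$. Hence $1+fq$ and $\operatorname{artanh}(f)q$ belong to $\mathcal G_{\rm fac}$ when $d\ge2$.

By (5), the kernels $P_\sigma$ with $R=1$ and $\lambda=\lambda_0$ are therefore realizable for large $n$. They equal $p+f_\sigma\,pq$, so they have CP rank at most two. Theorem 3.1, whose proof selects one of them, gives the lower bound. ∎

**Proof of Proposition 3.3.** Start with $R_0=1$ and $\gamma_0=\lambda_0$. At stage $j\ge1$, apply Theorem 3.1 with base $R_{j-1}$ and $\lambda=2^{-j}\lambda_0$, and let $c^{(j)}$ be its constant. Choose $n_j$, larger than all earlier choices, such that $b_{n_j}\le c^{(j)}/4$ and the resulting ripple $f_j$ satisfies $\|f_j\|_\infty\le2^{-j}\min_{i<j}\gamma_i$. Put

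$$
R_j=R_{j-1}+f_jq,\qquad
\gamma_j=\min\Big(n_j^{-2},\ \tfrac12\sqrt{c^{(j)}n_j^{-1/D}}\Big).
$$

Each $R_j$ is a Lipschitz transition density bounded below by $\frac12$, so the induction continues.

The sum $f=\sum_jf_j$ is $\lambda_0$-Lipschitz and bounded by $\lambda_0$. Hence $P=1+fq$ is realizable. It satisfies $\|P-R_j\|_\infty\le\gamma_j$, so the laws of $n_j$ samples under $P$ and under $R_j$ are within $1/n_j$ in total variation. With probability at least $1-2/n_j$ under $P$,

$$
\|\hat g_{n_j}-P\|_2\ge\sqrt{c^{(j)}n_j^{-1/D}}-\gamma_j\ge\sqrt{b_{n_j}n_j^{-1/D}}.\qquad∎
$$

**Proof of Corollary 3.4.** Theorem 3.2 and Markov's inequality show that $C\epsilon^{-2D}$ samples suffice, with $C$ depending on $\delta$. On the realizable instances above, the error exceeds $\epsilon^2$ with probability at least $1-1/n$ whenever $n$ is large and $cn^{-1/D}>\epsilon^2$. This proves the statements about ERM.

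For the sieve, minimize the empirical $L_2$ loss over a supremum-norm $\zeta$-net $\mathcal N\subset\mathcal G_{\rm joint}$ with $\log|\mathcal N|\le C\zeta^{-D_{\rm sum}}$. The variable $X_g=\ell(g;z)-\ell(P;z)$ is bounded and has mean $\|g-P\|_2^2$. Since $P$ is bounded, $\mathbb EX_g^2\le C\,\mathbb EX_g$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$
|U_nX_g-\mathbb EX_g|\le\tfrac12\mathbb EX_g+\frac{C\log(2|\mathcal N|/\delta)}{n}\qquad\text{for all }g\in\mathcal N.
$$

Comparing with the net point nearest to $P$ shows that the minimizer has error at most $3\zeta^2+C\log(2|\mathcal N|/\delta)/n$. Taking $\zeta=n^{-1/(2+D_{\rm sum})}$ gives sample complexity $O(\epsilon^{-2-D_{\rm sum}})$. Finally, $2+D_{\rm sum}<2D_{\max}$ exactly when $|d_s-d_a|\ge3$. ∎

**Proof of Corollary 3.5.** The upper bound follows from Lemma B.1. For the lower bound, let $\xi$ be the whole input, and use the base of the ranking loss. The label $q(y)\in\{\pm1\}$ then has conditional mean $f_\sigma(\xi)$, which lies in the ball for small $\lambda$ and large $n$.

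Take $\Theta=\mathrm{Lip}(B,L)$, $g_\theta=\theta$, $K=1$, and the loss $(q(y)-\theta(\xi))^2$. This loss has the form (2) once $q(y)$ is appended to $\theta[\mathbf z,u]$, and the coupling of Lemma B.4 leaves that entry unchanged. Relations (5) and (6) hold with $g^*_\sigma=f_\sigma$ and $\|\cdot\|_*=\|\cdot\|_2$. Cells of diameter $h^{3/5}$ satisfy (7) and (8). Appendices B.3–B.5 use no other properties of the loss or of the map $\theta\mapsto g_\theta$, so they give the lower bound. ∎
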